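\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Exact Worst-Case Time for Dubins Vehicles with Controllable Lasers to Capture Many Slower Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a team of $k$ \emph{Dubins-Laser} systems, i.e., unit-speed vehicles of turn radius $\rho$, each carrying a laser of range $r$ and maximum angular rate $\omega_M$. The team must capture $n$ targets that follow arbitrary known paths, under a speed bound $v\in(0,1)$, in a convex environment of area $A$. The environment is large relative to $\rho$, $r$, and $k$. We establish that the worst-case minimum time is $(1+o(1))A\ln N/(kwr)$, provided that $N=n\rho r/A$ tends to infinity and is at least a fixed positive power of $\rho/r$. The constant $w\in[1,2]$ is the value of an area-sweeping game. When $r/\rho\to0$ and $r\omega_M\le1.9$, we show that $w=1$, so rotating the laser gives no leading-order benefit. It does give one if $r\omega_M\ge2.1$ and the targets are slow enough. For fixed $k$ and $2k\le n\le A/(\rho r)$, we determine the order of the worst-case time up to an arbitrarily small power of $\rho/r$.
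\end{abstract}

\section{Introduction}
Unmanned Aerial Vehicles (UAVs) used in security and surveillance often carry a steerable payload, such as a laser or a gimbaled camera, and may be greatly outnumbered by their targets. Three questions then arise before any trajectory is planned. How long can such a mission take? How much of that time is due to the motion of the targets? How fast must the payload rotate for the rotation to be of use?

In this work, we address these questions for the Dubins-Laser (Dub-L) system of Bajaj et al.~\cite{bajaj}, in which a Dubins vehicle \cite{dubins} carries a laser of finite range and bounded angular rate. That paper studies the shortest trajectory to one static target. It leaves open the capture of multiple static targets, and of multiple moving targets by cooperating vehicles. We consider both problems in the worst case over the targets.

For $n$ static points in a unit square, a classical result states that the shortest tour has length $O(\sqrt n)$ \cite{few}. For a Dubins vehicle, the length is of order $n$ in the worst case and of order $n^{2/3}$ for random points \cite{savla}. Random and adversarial static targets for more general dynamics are treated in \cite{adler}. For moving targets, the literature provides approximation and hardness results \cite{hammar,helvig} and numerical methods \cite{philip,bhat}. The scaling laws known to us require special motions, such as a common translation \cite{translating}. A guidance law for a vehicle with a turret against one maneuvering target is given in \cite{jha}.

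A second line of work concerns targets that cannot be seen, for which the basic quantity is the \emph{sweep width} of the sensor \cite{koopman}. In the princess and monster game, a searcher with a small detection disk of radius $r$ needs expected time $(1+o(1))A/(2r)$ to find one mobile hider \cite{gal,lalley}. The lower bound there relies on the ignorance of the searcher, whereas our vehicles know every path in advance. To the best of our knowledge, no sharp worst-case law was available for that setting. The main contributions of this work, all for large environments (Assumption~\ref{as}), are:

\begin{enumerate}
\item \textbf{Capture Time for Many Moving Targets:} Let $N=n\rho r/A$. If $N\to\infty$ and $N\ge(\rho/r)^\eta$ for a fixed $\eta>0$, then the worst-case minimum time for targets with speed bound $v\in(0,1)$ is
\[(1+o(1))\,\frac{A}{k\,w\,r}\,\ln N,\]
where $wr$ is the sweep width of one system.
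\item \textbf{Threshold for the Laser's Rate:} If $r/\rho\to0$ and $r\omega_M\le1.9$, then $w=1$, the value for a laser locked sideways. In this case, the motion of the targets multiplies the worst-case time by $(1+o(1))\ln N$. On the other hand, $w>1$ if $r\omega_M\ge2.1$ and $v$ is small, and $w\to2$ as $r\omega_M\to\infty$.
\item \textbf{Square-Root Bound for Arbitrary Motion:} One vehicle can capture any $n$ targets with speed bound $v<1$ in time $O(\sqrt{nA}+n\rho)$. This extends the bound of \cite{few} to moving points. For $n\ge2$ and $N\le1$, it is of optimal order up to an arbitrarily small power of $\rho/r$.
\end{enumerate}

The remainder of the paper proceeds as follows. Section~\ref{sec:prob} describes the problem and Section~\ref{sec:w} studies the sweep width. Section~\ref{sec:up} constructs trajectories for the team, and Section~\ref{sec:low} constructs targets that are hard to capture. Section~\ref{sec:main} combines these into the main results. Section~\ref{sec:con} lists the questions that remain.

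\section{Problem Description}\label{sec:prob}
We consider $k$ identical Dub-L systems in the plane. The state of each consists of the location $z\in\mathbb R^2$, the heading $\theta$, and the orientation $\psi$ of the laser. With $e(\theta)=(\cos\theta,\sin\theta)$, the kinematics of \cite{bajaj} are
\[\dot z=e(\theta),\qquad \dot\theta=\frac u\rho,\qquad \dot\psi=\frac u\rho+\omega,\]
where $|u|\le1$ and $|\omega|\le\omega_M$. The \emph{beam} is the segment
\[B(t)=\{z(t)+s\,e(\psi(t)):0\le s\le r\}.\]

The environment is a compact convex set $\Omega$ of diameter $D$ and area $A>0$. A \emph{target} is a $v$-Lipschitz path $x:[0,\infty)\to\Omega$. It is \emph{captured} at time $t$ if $x(t)$ lies on a beam. The systems start from given states in $\Omega$, may leave $\Omega$, and do not obstruct each other. A \emph{plan} consists of one trajectory for each system and is chosen with full knowledge of the targets.

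Let $T_v(n)$ be the supremum, over all sets of $n$ targets, of the minimum time in which a plan captures all of them. In particular, $T_0(n)$ refers to static targets and $T_0(n)\le T_v(n)$. We write $N=n\rho r/A$.

\begin{assumption}\label{as}
All limits are taken along a sequence of problems in which
\begin{enumerate}[(i)]
\item the shape $\Omega/D$, the \emph{tip speed} $\tau=r\omega_M>0$, and the speed bound $v\in(0,1)$ are fixed;
\item $r/\rho$ is constant or tends to zero, and its limit is denoted by $\kappa$;
\item $k\ln(2k)\,\rho/D\to0$.
\end{enumerate}
\end{assumption}

\textbf{Problem Statement:} Under Assumption~\ref{as}, determine the asymptotic behavior of $T_v(n)$.

In all proofs, and in all statements before Section~\ref{sec:main}, we measure lengths and times in units of $r$. Thus, $r=1$, $\omega_M=\tau$, and $\rho$ is bounded away from zero. Inequalities involving $\Omega$ are asserted for all sufficiently late problems in the sequence. The positive constants $C$ and $c$ may change from line to line. They depend only on the fixed quantities and on fixed auxiliary parameters such as $\eps$, while the constant in $O(\eps)$ is independent of $\eps$.

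For a planar set $K$, we denote its area by $|K|$ and its closed $\delta$-neighborhood by $K^\delta$. Recall that $|K^\delta|\le2\delta\ell+\pi\delta^2$ if $K$ is a curve of length $\ell$. Note also that a trajectory can be flown in reverse, since $(z(-t),\theta(-t)+\pi,\psi(-t))$ is a trajectory with the same beams.

\begin{lemma}\label{lem:steer}
There is a constant $C_0$ such that any two states whose locations are at distance $d$ are joined by a trajectory of any prescribed duration $t\ge d+C_0\rho$.
\end{lemma}
\begin{proof}
A left turn, a straight segment, and a left turn join the two poses in time at most $d+2\rho+4\pi\rho$. Adding a full circle increases this time by any prescribed amount of at least $2\pi\rho$. The angle $\psi-\theta$ is controlled independently and reaches its final value within time $\pi/\tau\le C\rho$.
\end{proof}

\section{Sweep Width of the Dub-L System}\label{sec:w}
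In this section, we define the constant $w$ and determine how it depends on the tip speed. The environment plays no role here, and $v=0$ is allowed.

Let $\Gamma_\kappa(L)$ be the set of trajectories on $[0,L]$ with $z(0)=0$, $|\dot\theta|\le\kappa$, and $|\dot\psi-\dot\theta|\le\tau$. This set is compact in the uniform metric. For $\kappa=0$, it consists of straight flights. Let $\Xi(L)$ be the set of $v$-Lipschitz paths $\xi:[0,L]\to\mathbb R^2$ with $\xi(0)=0$. For $\gamma\in\Gamma_\kappa(L)$ and $\xi\in\Xi(L)$, the compact set
\[S(\gamma,\xi)=\bigcup_{0\le t\le L}\bigl(B(t)-\xi(t)\bigr)\]
consists of all points $x$ such that $\gamma$ captures the target $x+\xi(t)$. Its area is at most $4L+\pi$. Define
\[V(L)=\sup_\mu\ \inf_{\xi\in\Xi(L)}\ \E_{\gamma\sim\mu}|S(\gamma,\xi)|,\]
where $\mu$ ranges over the probability measures on $\Gamma_\kappa(L)$.

\begin{lemma}\label{lem:game}
The limit $w=w(\kappa,\tau,v)=\lim_{L\to\infty}V(L)/L$ exists. Further:
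\begin{enumerate}[(i)]
\item For every $L$, there is a $\mu$ such that $\E_{\gamma\sim\mu}|S(\gamma,\xi)|\ge wL$ for all $\xi\in\Xi(L)$.
\item For every $\eps>0$, there are $L>0$, $\delta\in(0,1)$, and a finitely supported probability measure $\nu$ on $\Xi(L)$ such that
\[\E_{\xi\sim\nu}|S(\gamma,\xi)^\delta|\le(w+\eps)L\quad\forall\gamma\in\Gamma_{\kappa+\delta}(L).\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma_j\to\gamma$ and $\delta_j\to0$, then $S(\gamma_j,\xi)^{\delta_j}$ is eventually contained in any neighborhood of the compact set $S(\gamma,\xi)$. Hence,
\begin{equation}\label{eq:usc}
\limsup_j|S(\gamma_j,\xi)^{\delta_j}|\le|S(\gamma,\xi)|.
\end{equation}
In particular, $|S(\gamma,\xi)|$ is upper semicontinuous in $\gamma$.

Fan's theorem \cite{fan} states that $\max_\mu\inf_\nu f=\inf_\nu\max_\mu f$ when $\mu$ ranges over a compact convex set, $\nu$ ranges over a convex set, and $f$ is concave and upper semicontinuous in $\mu$ and convex in $\nu$. We apply it with the weak topology on the measures $\mu$ and with finitely supported $\nu$. It follows that the supremum defining $V(L)$ is attained and that
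\begin{equation}\label{eq:dual}
V(L)=\inf_\nu\max_\gamma\E_{\xi\sim\nu}|S(\gamma,\xi)|.
\end{equation}
Concatenating independent paths in \eqref{eq:dual} gives $V(L+L')\le V(L)+V(L')$. Since $V$ is nonnegative and locally bounded, $V(L)/L$ converges to its infimum. This proves (i).

For (ii), choose $L$ and $\nu$ so that the maximum in \eqref{eq:dual} is less than $(w+\eps)L$. If no $\delta$ were suitable, then a convergent sequence of counterexamples with $\delta\to0$ would contradict \eqref{eq:usc}.
\end{proof}

We call $w$ the (normalized) \emph{sweep width}. The next result shows that, in straight flight, it stays constant until the tip speed is about twice the speed of the vehicle.

\begin{theorem}\label{thm:w}
Let $\kappa\ge0$, $\tau>0$, and $0\le v<1$.
\begin{enumerate}[(i)]
\item $1\le w\le2$. If $\tau\ge30$, then $w\ge2-8\pi/(\tau-4)$.
\item If $\kappa=0$ and $\tau\le1.9$, then $w=1$.
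\item There is a $v_0>0$ such that $w>1$ whenever $\tau\ge2.1$ and $v\le v_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The choice $\xi=0$ gives $V(L)\le2L+\pi$, so $w\le2$. For the lower bounds, let the vehicle fly straight with heading $0$ or $\pi$, each with probability $1/2$. Put $y(t)=z(t)-\xi(t)$. Its first coordinate satisfies $\E|y_1(L)|\ge L$. If the laser is held vertical, then $|S|\ge|y_1(L)|$. Thus, $w\ge1$.

Next, let $\dot\psi=\tau\ge30$ and $d=4\pi/(\tau-4)\le1/2$. Consider a point $x$ with $|x|\ge1$ that lies within distance $1-d$ of the path $y$. Since $y$ has speed at most $2$, we have $1/2\le|x-y(t)|\le1$ on a time interval of length $d/2$. On that interval, the bearing of $x$ turns at rate at most $4$, so the laser gains a full revolution on it. Hence, $x\in S$. This yields $|S|\ge2(1-d)|y_1(L)|-\pi$ and proves (i).

Parts (ii) and (iii) are proved in the Appendix.
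\end{proof}

\section{Sufficient Time for Capture}\label{sec:up}
In this section, we construct a plan with two phases. The team first sweeps at random until at most $A/\rho$ targets remain. It then visits the remaining targets individually.

\subsection{Random sweeping}
The following lemma plays the role that the search strategies of \cite{gal,lalley} play for a disk sensor.

\begin{lemma}\label{lem:round}
Fix $\eps\in(0,1/10)$. There is a random trajectory, called a \emph{round}, of deterministic duration $t_R\le CD$, that starts from any given state in $\Omega^{D/2}$, ends in $\Omega^{D/2}$, and captures each target with probability at least $(1-O(\eps))\,w\,t_R/A$.
\end{lemma}
\begin{proof}
Let $L=\eps D$ and $m=\lceil\eps^{-2}\rceil$. Draw, independently, a trajectory $\gamma$ from the measure in Lemma~\ref{lem:game}(i), a uniform point $X$ of $\Omega^{3\eps D}$, and uniform points $Y_1,\dots,Y_m$ of the disk of radius $\eps^2D$ about the origin.

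The round has $m$ legs. Leg $i$ is $\gamma$ translated by $X+Y_i$, flown forward if $i$ is odd and in reverse if $i$ is even. By Lemma~\ref{lem:steer}, we may allot exactly $3D$ to reach the first leg and exactly $3\eps^2D$ between consecutive legs. Thus, the timetable is deterministic, $t_R=(1+O(\eps))mL$, and the round ends in $\Omega^{5\eps D}$.

Fix a target. Let $K_i$ be the set of translation vectors for which leg $i$ would capture it. Then $K_i$ is a translate of $-S(\gamma,\xi_i)$, where $\xi_i\in\Xi(L)$ is the displacement of the target during leg $i$, reversed in time if $i$ is even. Since $\xi_i$ is deterministic, $\E|K_i|\ge wL$. For $i\ne j$, averaging over $Y_j$ gives
\[\E|(K_i-Y_i)\cap(K_j-Y_j)|\le\frac{(4L+\pi)^2}{\pi\eps^4D^2}\le C.\]
Therefore, $\bigcup_i(K_i-Y_i)$ has expected area at least $mwL-C$. This union is independent of $X$, and it lies in $\Omega^{3\eps D}$ because $K_i\subset\Omega^{L+1}$. The target is captured whenever $X$ falls in it. As $|\Omega^{3\eps D}|=(1+O(\eps))A$, the claim follows.
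\end{proof}

\subsection{Visiting the remaining targets}
For static points, it suffices to follow their order along a space-filling curve \cite{platzman}. For moving points, this order keeps changing, and a walk along it may keep returning to the same targets. We avoid this by using jumps of many different sizes.

\begin{theorem}\label{thm:few}
Starting in $\Omega^{D/2}$, the team can capture any $m$ targets within time
\[C\Bigl(\frac{D\sqrt m+\rho m}{k}+D\ln(2k)\Bigr).\]
\end{theorem}
\begin{proof}
We say that a system \emph{serves} a point $p$ if $\theta=\psi=0$ and $p$ is the midpoint of its beam. If $m<k$, then each system serves one target at time $3D$. Let $m\ge k$. We first show how to capture $m/18$ targets.

Enclose $\Omega$ in a square of side $D$. The Sierpi\'nski curve is a $1$-periodic map $\Sigma$ from $\mathbb R$ onto this square with $|\Sigma(a)-\Sigma(b)|\le2D\sqrt{|a-b|}$ \cite{platzman}. At any time, choosing a preimage of each target orders the targets cyclically. The $m$ parameter gaps from a target to its $j$-th successor add up to $j$. By concavity, the mean distance from a target to its $j$-th successor is at most $2D\sqrt{j/m}$.

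Put $s=\lceil m/k\rceil$, $M=ks\in[m,2m]$,
\[h=\frac{288D}{\sqrt m}+C_0\rho,\qquad\Delta=\frac{2h}{1-v},\qquad t_i=3D+i\Delta.\]
Give each system a token, placed at time $t_0$ on a uniformly random target $I_0$. At step $i=1,\dots,s$, the token advances $J_i$ places in the cyclic order of time $t_i$, to a target $I_i$. Here, $J_i$ is uniform on $\{1,\dots,3^\ell\}$, where $2^\ell$ is the largest power of two that divides $i$. All choices are independent. For a given $J_i$, a step is a permutation of the targets. Hence, every $I_i$ is uniform.

\textbf{Step 1 (Many targets are visited):} Let $i<i'$ and $2^\ell\le i'-i<2^{\ell+1}$. Some $j\in(i,i']$ is divisible by $2^\ell$. Given all the other choices, $I_{i'}=I_i$ holds for exactly one residue of $J_j$ modulo $m$. Thus,
\[\Pr(I_{i'}=I_i)\le3^{-\ell}+1/m.\]
Steps of different tokens land on the same target with probability $1/m$. Let $Q$ be the number of ordered pairs, among all $M$ steps and including the diagonal, that land on the same target. Then
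\[\E Q\le M+2M\sum_{\ell\ge0}(2/3)^\ell+M^2/m\le9M.\]
By the Cauchy--Schwarz inequality, at least $M^2/Q$ distinct targets are visited. By Jensen's inequality, their expected number is at least $M/9$.

\textbf{Step 2 (Few steps are late):} Let $d_i$ be the distance between targets $I_{i-1}$ and $I_i$ at time $t_i$. For each token,
\[\E\sum_{i=1}^sd_i\le\frac{2D}{\sqrt m}\sum_{\ell\ge0}\frac{s\,3^{\ell/2}}{2^\ell}\le\frac{16sD}{\sqrt m}.\]
Call step $i'$ \emph{late} if $d_{i+1}+\dots+d_{i'}>(i'-i)h$ for some $0\le i<i'$. Take the last late step, remove a corresponding interval $(i,i']$, and repeat with the steps up to $i$. The removed intervals are disjoint and contain all late steps. Hence, a token has at most $\sum_id_i/h$ late steps, and the expected total over all tokens is at most $M/18$. Together with Step 1, this gives an outcome in which the steps that are not late land on at least $m/18$ distinct targets.

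\textbf{Step 3 (The systems follow the tokens):} Let $p_i$ be the location of $I_i$ at time $t_i$. If $i'$ is not late and $i<i'$, then
\[|p_{i'}-p_i|\le(i'-i)(v\Delta+h)\le t_{i'}-t_i-C_0\rho.\]
By Lemma~\ref{lem:steer}, the system can serve $p_i$ at time $t_i$ for $i=0$ and for every step that is not late. It then circles until $t_s$. This takes time $t_s\le3D+C(D\sqrt m+\rho m)/k$.

Finally, we repeat the procedure on the remaining targets, whose number decreases geometrically. While $m\ge k^2$, the term $3D$ is at most $3D\sqrt m/k$. Afterwards, only $O(\ln(2k))$ repetitions remain. Summing the durations completes the proof.
\end{proof}

\begin{remark}
The laser is not essential in this proof. With $\rho=0$, it shows that one vehicle without a turning constraint can meet $m$ arbitrary targets in time $O(D\sqrt m/(1-v))$.
\end{remark}

We now combine the two phases.

\begin{theorem}\label{thm:up}
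If $N\to\infty$, then $T_v(n)\le(1+o(1))A\ln N/(kw)$.
\end{theorem}
\begin{proof}
Let $p$ be the probability bound in Lemma~\ref{lem:round}. Each system flies $\lceil\ln N/(kp)\rceil$ independent rounds, which takes time at most $(1+O(\eps))A\ln N/(kw)+CD$. Every target survives with probability at most $1/N$. Hence, some outcome leaves at most $n/N=A/\rho$ targets. By Theorem~\ref{thm:few} and Assumption~\ref{as}, these are captured in further time $CA/k$. Since $D=o(A/k)$, $N\to\infty$, and $\eps$ is arbitrary, the claim follows.
\end{proof}

\section{Necessary Time for Capture}\label{sec:low}
In this section, we show that no plan is asymptotically faster. We draw the targets at random and take a union bound over discretized plans, a method used for static random points in \cite{arias,adler}. A direct discretization gives $e^{CT}$ trajectories of duration $T$, which would only yield $\ln(n/A)$ in place of $\ln N=\ln(n\rho/A)$. To recover the factor $\rho$, we keep the targets near a sparse set, so that most of a trajectory is irrelevant.

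\subsection{A sparse set that no vehicle can follow}
The next lemma adapts to curves of bounded curvature the random Cantor sets that Shmerkin and Suomala \cite{shmerkin} used to control intersections with tubes.

\begin{lemma}\label{lem:sparse}
Fix $\eps,\sigma,R>0$. There is a compact set $U$ with $U^R\subset\Omega$ whose density $\lambda=|U|/A$ satisfies
\[c/\rho\le\lambda\le C\rho^{\sigma-1},\]
such that every vehicle spends at most $(1+\eps)\lambda t$ in $U^R$ during any time interval of length $t\ge\rho$.
\end{lemma}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

We next count trajectories. Divide time into \emph{blocks} of a fixed length $L$, and let $T$ be a multiple of $L$.

\begin{lemma}\label{lem:count}
Fix $L,\delta>0$. Consider trajectories on $[0,T]$ from a given initial state, each with at most $M$ marked blocks, where $M>0$. They can be divided into at most $\exp(CM\ln(2+T/M))$ classes, such that any two trajectories in a class have the same marked blocks and their beams stay within Hausdorff distance $\delta$ during these blocks.
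\end{lemma}
\begin{proof}
Partition the plane into congruent squares of diameter $\delta/2$. Partition the compact set $\Gamma_{\kappa+1}(L)$ into finitely many parts, in each of which $z$ and $\psi$ are determined up to $\delta/4$. For every marked block, record its index, the square in which it starts, and the part that contains its translate. Trajectories with the same record form a class.

Suppose that $m\ge1$ blocks are marked, with indices $g_1,\,g_1+g_2,\dots$. Given the previous square or the initial state, the $i$-th square can be chosen in at most $Cg_i^2$ ways. Since $\sum_ig_i\le T/L$, the number of records is at most
\[\binom{T/L}{m}C^m\Bigl(\frac T{Lm}\Bigr)^{2m}\le\Bigl(2+\frac{CT}m\Bigr)^{3m}.\]
The right side increases with $m$, and summing over $m\le M$ gives the claim.
\end{proof}

For the rest of this section, fix small $\eps,\sigma>0$. Take $L,\delta,\nu$ from Lemma~\ref{lem:game}(ii), and take $U$ from Lemma~\ref{lem:sparse} with $R=2L+2$. We may assume that $1/\rho\le\kappa+\delta$.

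Call a block \emph{near} for a vehicle if the vehicle enters $U^{L+2}$ during it. The vehicle then stays in $U^R$ for the whole block. Therefore, a run of blocks of total length $t\ge\rho$ contains at most
\begin{equation}\label{eq:near}
(1+\eps)\lambda t/L
\end{equation}
near blocks. We say that a plan \emph{threatens} a target if the target comes within distance $\delta$ of a beam. A target in $U^L$ can be threatened by a vehicle only in a near block.

\subsection{Moving targets}
Our targets alternate between long rests and short transfers, as does the hider of Gal \cite{gal}.

\begin{theorem}\label{thm:low}
If $N\to\infty$ and $N\ge\rho^\eta$ for a fixed $\eta>0$, then $T_v(n)\ge(1-o(1))A\ln N/(kw)$.
\end{theorem}
\begin{proof}
Take $\sigma=\eps\eta/2$. Let $t_1$ and $t_2$ be the least multiples of $2L$ that exceed $\eps A/k$ and $D/v$, respectively. Assumption~\ref{as} and $\lambda\ge c/\rho$ give
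\begin{equation}\label{eq:small}
t_1\ge\rho,\qquad kD=o(\lambda A),\qquad t_2=o(\lambda t_1).
\end{equation}
Let $X_1,X_2,\dots$ be uniform in $U$ and let $\xi_1,\xi_2,\dots$ have law $\nu$, all independent. A random target moves in stages. Stage $j$ starts with a \emph{rest} of duration $t_1$, in which the target traces $X_j+\xi_j$ forward and backward in alternate blocks. It ends with a \emph{transfer} of duration $t_2$, in which the target moves at constant velocity from $X_j$ to $X_{j+1}$. This path stays in $\Omega$ and has speed at most $v$.

\textbf{Step 1 (One stage):} Fix a plan. Consider one vehicle, one block of a rest, and a given $\xi_j$. The points $X_j$ that lead to a threat form a translate of $S(\gamma,\xi_j)^\delta$, where $\gamma$ is the trajectory of the vehicle in that block, translated and possibly reversed. Thus, the probability of a threat is at most $(w+\eps)L/(\lambda A)$. By \eqref{eq:near}, the probability of a threat during the whole rest is at most
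\[p:=(1+\eps)(w+\eps)kt_1/A=(1+O(\eps))\,\eps w.\]

During a transfer, the target is at $(1-\alpha)X_j+\alpha X_{j+1}$, where $\alpha$ grows linearly from $0$ to $1$. A vehicle that can threaten it stays within distance $CD$ of $\Omega$ throughout the transfer. Given $X_{j+1}$, a threat while $\alpha\le1/2$ forces $X_j$ to lie within distance $4$ of the curve
\[t\mapsto\frac{z(t)-\alpha X_{j+1}}{1-\alpha},\]
whose length is at most $CD$. The second half of the transfer is symmetric. Hence, the probability of a threat during a transfer is at most $p':=CkD/(\lambda A)$, which tends to zero by \eqref{eq:small}.

\textbf{Step 2 (Many stages):} Call $(X_j,\xi_j)$ \emph{good} if it leads to no threat in rest $j$, and the conditional probability of a threat in transfer $j$ is at most $\sqrt{p'}$. By Markov's inequality, it is good with probability at least $1-p-\sqrt{p'}$. Condition on the first $j$ pairs and suppose that the last one is good. Then, with probability at least $1-p-2\sqrt{p'}$, transfer $j$ is free of threats and the next pair is good. By induction, the target is not threatened in $s$ stages with probability at least
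\[(1-p-2\sqrt{p'})^{s+1}=\exp\bigl(-(1+O(\eps))\,\eps w(s+1)\bigr).\]
Let $s$ be the largest integer for which this bound is at least $N^{\eps-1}$, and put $T=s(t_1+t_2)$. Then
\[T=(1+O(\eps))\,A\ln N/(kw).\]

\textbf{Step 3 (All plans):} For each vehicle, mark the near blocks of the rests and all blocks of the transfers. By \eqref{eq:near} and \eqref{eq:small}, at most $M=2\lambda T/L$ blocks are marked. Lemma~\ref{lem:count}, applied to each vehicle, divides the plans on $[0,T]$ into at most $e^H$ classes, where
\[H\le Ck\lambda T\ln(2+\rho)\le C\,\frac A\rho\,N^{\eps/2}(\ln N)^2.\]
Here, we used $\lambda\le C\rho^{\sigma-1}$ and $\rho\le N^{1/\eta}$.

Choose one plan from each class, and draw $n$ independent targets. A chosen plan threatens all of them with probability at most
\[\exp(-nN^{\eps-1})=\exp(-N^\eps A/\rho)<e^{-H}.\]
Hence, there is an outcome in which every chosen plan leaves some target unthreatened. No other plan in its class captures that target. Indeed, on marked blocks the corresponding beams are within distance $\delta$, and on unmarked blocks no capture is possible. Thus, $T_v(n)\ge T$, and the claim follows as $\eps$ is arbitrary.
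\end{proof}

\subsection{Static targets}
The same argument, with a single rest, applies to static targets. Let $w_0=w(\kappa,\tau,0)$.

\begin{lemma}\label{lem:static}
For fixed small $\eps,\sigma>0$, there is a $c>0$ such that the following holds. If
\[T_*=\frac1k\min\Bigl\{\frac{(1-3\eps)A}{w_0},\ c\,n\rho^{1-2\sigma}\Bigr\}\]
satisfies $T_*/\rho\to\infty$, then $T_0(n)\ge(1-o(1))T_*$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:game}(ii) with $v=0$ to choose $L$, $\delta$, and then $U$. Round $T_*$ down to a multiple $T$ of $L$, and draw $n$ independent uniform points of $U$. As in Step 1 above, a plan on $[0,T]$ threatens each of them with probability at most $(1+\eps)(w_0+\eps)kT/A\le1-\eps$. Marking the near blocks gives at most $\exp(CkT\rho^{2\sigma-1})$ classes of plans. This number is less than $e^{\eps n}$ if $c$ is small, and we conclude as in Step 3.
\end{proof}

\section{Characterization of the Capture Time}\label{sec:main}
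We now return to the original units and state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Suppose that $N=n\rho r/A\to\infty$ and $N\ge(\rho/r)^\eta$ for a fixed $\eta>0$. Then
\[T_v(n)=(1+o(1))\,\frac{A}{k\,w\,r}\,\ln\frac{n\rho r}A,\]
where $w=w(\kappa,r\omega_M,v)$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:up} and \ref{thm:low}, and restore the unit $r$.
\end{proof}

If $\rho/r$ is constant, then the only condition on $n$ is $N\to\infty$. For a short and slow laser, both the static and the moving problem have an explicit answer.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $r/\rho\to0$ and $r\omega_M\le1.9$. Then
\[T_0(n)=(1+o(1))\frac A{kr},\qquad T_v(n)=(1+o(1))\frac A{kr}\ln N.\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:w}(ii), $w=w_0=1$, which gives the second formula. Lemma~\ref{lem:static} with $\sigma\le\eta/4$ gives the lower bound in the first formula, since $n\rho^{1-2\sigma}/A=N\rho^{-2\sigma}\to\infty$.

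For the upper bound, cut the plane into horizontal strips of unit width. In each strip that meets $\Omega$, take the shortest rectangle of full width that covers the intersection. These rectangles lie in $\Omega^1$, so their total length is at most $A+CD$. One system sweeps them in alternating directions with its laser held sideways. By convexity and Lemma~\ref{lem:steer}, the connections take total time at most $C\rho D$. Divide this trajectory into $k$ equal parts, each of which a system can reach in time $3D$. This gives $T_0(n)\le(A+C\rho D)/k+3D=(1+o(1))A/k$.
\end{proof}

With fewer targets, their motion has little effect on the order of the worst-case time.

\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{as} hold and fix $\sigma>0$. If $2k\le n\le A/(\rho r)$, then
\begin{align*}
T_v(n)\ge T_0(n)&\ge\frac ck\Bigl(\sqrt{nA}+n\rho\,(r/\rho)^\sigma\Bigr),\\
T_v(n)&\le\frac Ck\Bigl(\sqrt{nA}+n\rho\Bigr)+CD\ln(2k).
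\end{align*}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:few}. If $n\le c_1A$ for a small constant $c_1$, place the targets on a grid of spacing $d\ge c\sqrt{A/n}$ with $d\ge4$. Some system captures at least $n/k\ge2$ of them, which takes time at least $(n/k-1)(d-2)\ge c\sqrt{nA}/k$. By monotonicity in $n$, this bound extends to $n\le A/\rho\le CA$.

It remains to consider the case $n\rho^{1-\sigma}\ge\sqrt{nA}$, and we may assume that $\sigma$ is small. In this case, $cA/\rho\le n\rho^{1-\sigma}\le CA$. Since $A/(k\rho^2)\to\infty$, Lemma~\ref{lem:static} applies with $\sigma/2$ and gives $T_0(n)\ge cn\rho^{1-\sigma}/k$.
\end{proof}

Table~\ref{tab} collects the resulting regimes.

\begin{table}[t]
\caption{Worst-case capture time under Assumption~\ref{as}, for fixed $k$, $r/\rho\to0$, and $r\omega_M\le1.9$.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Number of targets&Static&Moving\\\hline
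$2k\le n\le A/\rho^2$&$\Theta(\sqrt{nA})$&$\Theta(\sqrt{nA})$\\
$A/\rho^2\le n\le A/(\rho r)$&$n\rho\,(r/\rho)^{o(1)}$&$n\rho\,(r/\rho)^{o(1)}$\\
$N\ge(\rho/r)^\eta$&$\sim A/(kr)$&$\sim A\ln N/(kr)$\\\hline
\end{tabular}
\end{table}

\begin{remark}
The random rounds of Section~\ref{sec:up} require neither communication nor knowledge of the targets. By Lemma~\ref{lem:round}, they alone capture all targets in time $(1+o(1))A\ln n/(kwr)$ with probability tending to one. Thus, in the worst case and in the regime of Theorem~\ref{thm:main}, full knowledge and coordination only replace $\ln n$ by $\ln N$.
\end{remark}

\section{Conclusion and Future Works}\label{sec:con}
We studied the capture of many slower targets, with arbitrary known paths, by a team of Dub-L systems in a large convex environment. In the regime of Theorem~\ref{thm:main}, we determined the worst-case time to leading order in terms of the sweep width. We also showed that rotating a short-range laser leaves this time asymptotically unchanged up to a tip speed of $1.9$, and reduces it against slow targets from a tip speed of $2.1$.

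These results concern the worst case and do not give the optimal plan for a particular set of targets. Other open questions include a closed form for $w$ beyond Theorem~\ref{thm:w}(ii), the exact threshold for the tip speed, the range $1\le N\le(\rho/r)^{o(1)}$, and targets that react to the vehicles or are faster than them.

\appendix
This appendix contains the remaining proofs. We write $a=1/\tau$ and $x^+=\max\{x,0\}$. For $0<y<1$, we put $\alpha=\arcsin y$.

\subsection{Proof of Theorem~\ref{thm:w}(ii)}
\begin{proof}
Since $w$ is nondecreasing in $\tau$, let $\tau=1.9$. It suffices to show that $|S(\gamma,0)|\le L+C$ for every straight flight $z(t)=(t,0)$.

Let $\phi(t)\in[0,\pi]$ be the unsigned angle between the laser and the heading. It is $\tau$-Lipschitz. By extending the flight for a total time of at most $\pi a$, we may assume that $\phi\in\{0,\pi\}$ at both ends. An \emph{excursion} is a maximal interval $(t_1,t_2)$ on which $0<\phi<\pi$, and we denote its length by $\Delta$. During an excursion, the beam stays on one side of the axis. Outside the excursions, it sweeps no area.

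The beam reaches distance $y$ from the axis only when $\alpha\le\phi\le\pi-\alpha$, and it does so at the abscissa $X=t+y\cot\phi$. Define
\begin{gather*}
h(\phi)=a\phi+y\cot\phi,\\
f(y)=\cos\alpha-a\alpha,\qquad g(y)=-\min_{[\alpha,\pi-\alpha]}h.
\end{gather*}
If $\phi(t_1)=0$, then $t\ge t_1+a\phi$, so $X\ge t_1-g$. If $\phi(t_2)=0$, then $t\le t_2-a\phi$, so $X\le t_2+f$. Symmetrically, $X\ge t_1-f$ if $\phi(t_1)=\pi$, and $X\le t_2+g$ if $\phi(t_2)=\pi$.

Let $F$ and $G$ be the integrals of $f$ and $g$ over $(0,1)$. We claim that $F+G<0$. Since $h'=a-y/\sin^2\phi$, the minimum of $h$ is attained at $\pi-\alpha$ or, if $y<a$, possibly at $\phi_*=\arcsin\sqrt{y/a}$. For $y<a$, concavity of $s\mapsto\arcsin s+s\sqrt{1-s^2}$ gives
\[h(\phi_*)=a(\phi_*+\sin\phi_*\cos\phi_*)\ge\tfrac\pi2\sqrt{ay}.\]
Also, $h(\pi-\alpha)=\pi a-a\alpha-\cos\alpha\le\pi a-1$ for $y<a$, because $a\alpha\ge y^2$ and $\cos\alpha\ge1-y^2$. Thus, for all $y$,
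\[f+g\le2\cos\alpha-\pi a+\bigl(\pi a-1-\tfrac\pi2\sqrt{ay}\bigr)^+.\]
Integrating with $a=10/19$ yields
\[F+G\le\frac\pi2-\pi a+\frac{4(\pi a-1)^3}{3\pi^2a}<-0.082+0.072<0.\]
We now bound the area swept during an excursion.

\textbf{Case 1 ($\Delta\ge\pi a$):} Since $f,g\ge-\pi a/2$, the above bounds on $X$ define a nonempty interval for every $y$. Integrating its length shows that the area is at most $\Delta+2G$ for an excursion from $0$ to $\pi$, at most $\Delta+2F$ for one from $\pi$ to $0$, and at most $\Delta+F+G$ otherwise. Excursions of the first two kinds alternate. Since $F+G<0$, the total area in this case is at most the total duration plus a constant.

\textbf{Case 2 ($\Delta<\pi a$):} Here, $\phi(t_1)=\phi(t_2)$, and by symmetry we may take this value to be $0$. Then $\phi\le\Phi:=\Delta/(2a)<\pi/2$, so only heights $y\le\sin\Phi$ are reached. At such a height, $X$ lies in an interval of length $\Delta+f-\min_{[\alpha,\Phi]}h$, which is at least $2a(\Phi-\alpha)\ge0$. Further,
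\[\min_{[\alpha,\Phi]}h\ge h(\Phi)-\int_0^\Phi\Bigl(a-\frac y{\sin^2\phi}\Bigr)^+d\phi.\]
Integrating over $0<y<\sin\Phi$ bounds the area by
\[\frac\Phi2+a(1-\cos\Phi)+\frac{a^2}2\int_0^\Phi\sin^2\phi\,d\phi\le\Bigl(\frac12+\frac{2a}\pi+\frac{a^2}4\Bigr)\Phi.\]
The last factor in parentheses is less than $0.91<2a$, so the area is at most $\Delta$.

Summing over all excursions gives $|S(\gamma,0)|\le L+C$. Hence, $w\le1$, and part (i) gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w}(iii)}
\begin{proof}
It suffices to consider $\tau=2.1$ and the trajectory $z(t)=(t,0)$, $\psi(t)=\tau t$, whose period is $P=2\pi a<3$. Let $\mathcal O$ be the set of points $(X,Y)$ with $Y\ne0$ for which there is a time interval such that $\sin\psi/Y>1$ throughout it, and $t+Y\cot\psi-X$ has opposite signs at its two ends. This set is open and $P$-periodic in $X$.

Put $\beta=\pi/2-\alpha$. Each revolution contributes to $\mathcal O$ an interval of length $2\cos\alpha-2a\beta\in(0,P)$ at height $y$, and an interval of length $2\cos\alpha+2a\beta$ at height $-y$. These two heights therefore contribute, per period, a length of at least
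\[4\cos\alpha-2(\cos\alpha+a\beta-\pi a)^+\ge4\cos\alpha-2\bigl(1-\tfrac{\pi a}2-ay\bigr)^+.\]
Hence, the area of $\mathcal O$ per period is at least $\pi-(1-\pi a/2)^2/a>3$.

Choose a compact set $K\subset\mathcal O\cap\{0<X<P\}$ with $|K|\ge3$. For its points, the time intervals in the definition of $\mathcal O$ lie in $[-P,2P]$. The defining inequalities are strict. By compactness and the intermediate value theorem, there is a $\delta>0$ such that any target that stays within distance $\delta$ of a point of $K$ during $[-P,2P]$ is captured.

If $2Pv\le\delta$, then $S(\gamma,\xi)$ contains $K+(jP,0)-\xi(jP)$ for all integers $1\le j\le L/P-2$. For small $v$, these sets are disjoint, because the horizontal extent of $K$ is less than $P$. Thus, $w\ge3/P>1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
If $\rho$ is constant, take $U=\{x:\{x\}^R\subset\Omega\}$. Then $\lambda\to1$ and all claims hold. Suppose that $\rho\to\infty$. Fix an integer $J\ge2$ with $4/(J+3)\le\sigma$ and a small $\zeta>0$, and put
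\[q=\lfloor\rho^{1/(J+3)}\rfloor,\qquad p=q^{1/J-1}.\]

\textbf{Step 1 (A pattern):} Divide the unit square into $q^2$ open square cells, and keep each one independently with probability $p$. Let $\mathcal I$ be the family of segments that start in $[-1,2]^2$, have length at most $4$, and whose initial coordinates, direction in $[0,2\pi]$, and length are multiples of $q^{-2}$. It has at most $Cq^8$ members.

For a segment of length $\ell$ in $\mathcal I$, the length that lies in kept cells is a sum of independent variables in $[0,2/q]$, with mean at most $p\ell$. By Bernstein's inequality, it exceeds $p(\ell+\zeta^2)$ with probability at most $\exp(-cpq)=\exp(-cq^{1/J})$. For large $q$, we can therefore fix a pattern in which this happens for no segment in $\mathcal I$, and in which the number of kept cells is between $(1-\zeta)pq^2$ and $(1+\zeta)pq^2$.

\textbf{Step 2 (The set):} The \emph{core} of a cell is the closed concentric square scaled by $1-4\zeta$. The squares of level $0$ are the cores of those cells of a grid of mesh $\rho/q^2$ that lie in $\Omega$. To obtain the squares of level $j+1$, place a scaled copy of the pattern on each square of level $j$ and take the cores of the kept cells. Let $U$ be the union of the squares of level $J$. Then
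\begin{equation}\label{eq:dens}
(1-o(1))(1-\zeta)^J(1-4\zeta)^{2J+2}\le\lambda/p^J\le(1+\zeta)^J.
\end{equation}
As $p^J=q^{1-J}$ is of order $\rho^{4/(J+3)-1}$, the bounds on $\lambda$ follow.

Let $b_j$ be the side length at level $j$, so that $b_0\le\rho/q^2$ and $b_J\ge cq\to\infty$. For a square $Q$ of level $j$, let $\widehat Q$ be the closed concentric square of side $(1+2\zeta)b_j$. It lies in the cell of $Q$, at distance at least $\zeta b_j$ from the boundary of that cell. Since $\zeta b_J\to\infty$, the squares $\widehat Q$ of level $J$ cover $U^R$. In particular, $U^R\subset\Omega$.

\textbf{Step 3 (Time spent near the set):} Fix a trajectory on a time interval of length $t\ge\rho$. Let $H_j$ be the time that it spends in the squares $\widehat Q$ of level $j$, so that $H_0\le t$. Fix a square $Q$ of level $j<J$ and write $b=b_j$. A \emph{visit} is a maximal time interval on which $z\in\widehat Q$ and during which $z$ meets $Q$.

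Within time $3b$, the vehicle deviates from straight motion by at most $9b^2/(2\rho)\le5b/q^2$. As $\widehat Q$ has diameter at most $2b$, the duration $t'$ of a visit is less than $3b<t$. Consequently, each visit reaches the boundary of $\widehat Q$, and so $t'\ge\zeta b$.

Identify $Q$ with the unit square. There is a segment in $\mathcal I$, of length between $t'/b$ and $t'/b+q^{-2}$, whose unit-speed parametrization stays within distance $Cq^{-2}$ of the rescaled vehicle during the visit. For large $q$, this distance is less than $\zeta b_{j+1}/b$. Hence, whenever the vehicle is in an enlarged square of level $j+1$ inside $Q$, the corresponding point of the segment is in a kept cell. By Step 1, this happens for a time of at most
\[p\,(t'+bq^{-2}+\zeta^2b)\le(1+2\zeta)\,p\,t'.\]
Summing over all visits and squares gives $H_{j+1}\le(1+2\zeta)pH_j$. Thus, $H_J\le(1+2\zeta)^Jp^Jt$. By \eqref{eq:dens}, this is at most $(1+\eps)\lambda t$ if $\zeta$ is small enough in terms of $\eps$ and $J$.
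\end{proof}

\end{document}
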